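# ON DISCONTINUOUS QUASI-VARIATIONAL INEQUALITIES: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chu and Lin stated an existence theorem for quasi-variational inequalities in a normed space. The constraint $S:C\to 2^D$ is Hausdorff continuous, and the operator satisfies a closedness condition and a Karamardian condition but may be discontinuous. The theorem also assumes that $S(x)$ has nonempty relative interior for $x$ in a compact set $K$. We give a short proof when this interior is taken in the affine hull of $D$, and more generally when $u\mapsto S(u)\cap\operatorname{aff}S(x)$ is Hausdorff lower semicontinuous at each fixed point $x\in K$ of $S$. The proof uses Brouwer's theorem once and passes to a limit once. Some such proviso is necessary: with the interior taken only in $\operatorname{aff}S(x)$, as in the original paper, the statement is false in $\mathbb R^3$.

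**Keywords:** quasi-variational inequality, discontinuous operator, Karamardian condition, Hausdorff continuous multifunction, Brouwer's theorem.

**2020 Mathematics Subject Classification:** 49J40, 47H04, 47H10.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $X$ is a real normed space, $X^*$ is its dual, and $C,D\subseteq X$ are nonempty, closed and convex. Two multifunctions $T:X\to2^{X^*}$ and $S:C\to2^D$ determine the problem

**QVI**$(T,S,C,D)$: Find $\bar x\in C$ and $\bar y\in T(\bar x)$ with
$$\bar x\in S(\bar x)\qquad\text{and}\qquad\langle\bar y,z-\bar x\rangle\ge0,\quad\forall z\in S(\bar x).$$

The finite-dimensional problem goes back to Chan and Pang [5]. In 1994, Yao and Guo [16] showed that, for a constant constraint, continuity of $T$ can be replaced by a closedness condition. The compact case of their result reads as follows.

**Theorem A.** *Let $C\subseteq\mathbb R^n$ be compact, let $S(x)\equiv C$, and let $T$ have nonempty compact convex values on $C$. If $\{x\in C;\ \inf_{y\in T(x)}\langle y,x-z\rangle\le0\}$ is closed for every $z\in C$, then* QVI$(T,S,C,C)$ *has a solution.*

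In 1997, Cubiotti [7] extended this to moving constraints in $\mathbb R^n$ whose values have the same affine hull as the domain. Ricceri [13] had conjectured an infinite-dimensional result for constraints whose values have interior points in $\operatorname{aff}C$, and Cubiotti [8] gave a partial answer for Lipschitzian $S$. In 2007, Chu and Lin [6, Theorem 2.7] stated the following.

**Assertion B.** *Let $H\subseteq K$ be compact subsets of $C$, with $H$ finite-dimensional. Assume that*

- (i) *$S(x)\cap H\ne\emptyset$ for every $x\in C$;*
- (ii) *$S$ is Hausdorff continuous, with closed convex values;*
- (iii) *$T$ has nonempty, convex, $w^*$-compact values on $D$;*
- (iv) *$\operatorname{ri}S(x)\neq\emptyset$ for every $x\in K$, and $\{x\in D;\ \inf_{y\in T(x)}\langle y,x-z\rangle\le0\}$ is closed for every $z\in D$;*
- (v) *there is a neighborhood $V_0$ of $0$ such that, whenever $x\in(D+V_0)\setminus K$ and $y\in T(x)$, some $z\in S(x)\cap H$ satisfies $\langle y,z-x\rangle<0$.*

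*Then* QVI$(T,S,C,D)$ *has a solution in $K$.*

The truth of this assertion depends on the meaning of $\operatorname{ri}S(x)$. In [6] it is the interior of $S(x)$ in $\operatorname{aff}S(x)$. **With that meaning Assertion B is false**, as Example 2.5 shows. The gap is at formulas (2.4) and (2.10) of [6]. They apply Proposition 2.3 of that paper with $V$ the affine hull of one value of $S$, although the proposition requires all values of $S$ to lie in $V$.

Our main result, Theorem 2.3, proves Assertion B under a local condition that is weaker than this missing requirement. In particular, it proves the whole assertion when the interior in (iv) is taken in $\operatorname{aff}D$, or in $\operatorname{aff}C$ as in Ricceri's conjecture. Conditions (i)–(v) alone give approximate solutions (Theorem 2.2). They give exact ones if $\operatorname{aff}D$ is complete and the values of $S$ meet $\operatorname{ri}D$ (Theorem 2.4).

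The argument in [6] starts from Cubiotti's finite-dimensional existence theorem and extends it to noncompact sets. With four auxiliary propositions, it then takes two successive limits, the first along the net of finite-dimensional subspaces. Our proof consists of Proposition 2.1 and Theorems 2.2 and 2.3. Its tools are separation in $\mathbb R^m$, a finite partition of unity and Brouwer's theorem. It needs no earlier result on variational inequalities, no selection theorem and no net of subspaces.

The individual devices are classical. The partition-of-unity argument is Browder's [3]. Treating feasible and infeasible points differently within one covering comes from the theory of abstract economies [2, 15]. Enlarging the values of $S$ is Tulcea's approximation method, for which see Tan and Yuan [14]; it is also used in [6]. The limit step uses the idea of Rådström's cancellation law [12].

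The closest later work is that of Cubiotti and Yao [9], who weaken the coercivity assumption of [6]. We have seen only its abstract, and we claim no priority for noticing the gap above. Kien, Wong and Yao [10] treat constraints that are not Hausdorff lower semicontinuous. Castellani and Giuli [4] approach related problems through a selection theorem of Michael type. We do not claim to recover those results or to settle Ricceri's conjecture.

We write $B(\varepsilon)$ for the closed ball of radius $\varepsilon$ about $0$, $d(z,A)$ for the distance from $z$ to $A$, and $\operatorname{co}A$ for the convex hull. From now on, $\operatorname{ri}A$ is the interior of $A$ in $\operatorname{aff}A$. If $A$ is convex, $a\in\operatorname{ri}A$ and $b\in A$, then $[a,b)\subseteq\operatorname{ri}A$. Hence a nonempty $\operatorname{ri}A$ is convex and dense in $A$.

A multifunction $F$ on $C$ is *Hausdorff lower semicontinuous* at $x$ if, for each $\varepsilon>0$, we have $F(x)\subseteq F(u)+B(\varepsilon)$ for all $u\in C$ near $x$. It is *Hausdorff continuous* at $x$ if also $F(u)\subseteq F(x)+B(\varepsilon)$ for $u$ near $x$. When both inclusions hold for $S$,
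$$|d(w,S(u))-d(z,S(x))|\le\|w-z\|+\varepsilon .$$
Thus (i) and (ii) make $(x,z)\mapsto d(z,S(x))$ continuous.

Finally, by (iii) and (v), $S(x)$ must be defined and nonempty at every $x\in D\setminus K$. Since $K\subseteq C$, the hypotheses entail $D\subseteq C$ (see also Remark 2.6). We use (v) only for $x\in D\setminus K$.

## 2. MAIN THEOREMS FOR QVI$(T,S,C,D)$

We begin with a special case of Kneser's minimax theorem [11], together with its standard proof.

**Proposition 2.1.** *Let $Y\subseteq X^*$ be nonempty, convex and $w^*$-compact, let $A\subseteq X$ be convex, and let $x\in X$. If each $y\in Y$ satisfies $\langle y,z-x\rangle<0$ for some $z\in A$, then a single $z\in A$ serves for all $y\in Y$.*

**Proof.** By compactness, finitely many points $z_1,\dots,z_m\in A$ suffice. So the compact convex set $\{(\langle y,z_i-x\rangle)_{i=1}^m;\ y\in Y\}$ misses the orthant $[0,\infty)^m$. Strict separation gives $\lambda_i\ge0$ with sum $1$ such that $\sum_i\lambda_i\langle y,z_i-x\rangle<0$ for all $y\in Y$. Take $z=\sum_i\lambda_iz_i$. ∎

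For $z\in D$, put
$$W(z)=\{x\in D;\ \langle y,z-x\rangle<0\ \text{ for all }y\in T(x)\}.$$
By (iii), the infimum in (iv) is attained. The closedness condition in (iv) therefore says exactly that each $W(z)$ is open in $D$.

The next theorem makes no use of relative interiors.

**Theorem 2.2.** *Under the hypotheses of Assertion B, for every $r>0$ there are $x\in K\cap D$ and $y\in T(x)$ such that*
$$d(x,S(x))\le r\qquad\text{and}\qquad\langle y,z-x\rangle\ge0,\quad\forall z\in S(x).\tag{2.1}$$

**Proof.** Suppose that this fails for some $r>0$. For $z\in D$, the set
$$U(z)=\{x\in D;\ d(z,S(x))<r\}\ \cap\ \big(W(z)\cup\{x\in D;\ d(x,S(x))>r\}\big)$$
is open in $D$.

Every $x\in K\cap D$ lies in $U(z)$ for some $z\in S(x)$. Indeed, if $d(x,S(x))>r$, any $z\in S(x)$ will do. Otherwise the second part of (2.1) fails for every $y\in T(x)$, and Proposition 2.1 gives $z\in S(x)$ with $x\in W(z)$. By compactness, there is a finite set $Z\subseteq D$ such that the sets $U(z)$, $z\in Z$, cover $K\cap D$. Put
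$$Q=D\cap\operatorname{co}(H\cup Z).$$
This set is finite-dimensional, compact and convex, and it is nonempty by (i).

If $x\in D\setminus K$, then (v) and Proposition 2.1, applied to $A=S(x)\cap Q\supseteq S(x)\cap H$, give $z\in S(x)\cap Q$ with $x\in W(z)$. Hence $x\in U(z)$. As $Z\subseteq Q$, the sets $U(z)$, $z\in Q$, cover $D$, and in particular $Q$.

Choose a finite subcover $U(z_1),\dots,U(z_m)$ of $Q$ with all $z_i\in Q$, and a subordinate continuous partition of unity $\varphi_1,\dots,\varphi_m$ on $Q$. By Brouwer's theorem, some $x\in Q$ satisfies
$$x=\sum_i\varphi_i(x)z_i .$$
Whenever $\varphi_i(x)>0$, we have $x\in U(z_i)$ and so $d(z_i,S(x))<r$. Since $S(x)$ is convex, it follows that $d(x,S(x))<r$. The definition of $U(z_i)$ now forces $x\in W(z_i)$ for each of these indices. For any $y\in T(x)$, we obtain the contradiction
$$0=\sum_i\varphi_i(x)\langle y,z_i-x\rangle<0.\qquad ∎$$

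Letting $r\to0$ yields the main result.

**Theorem 2.3.** *Assume the hypotheses of Assertion B, and also that*

- (vi) *for each $x\in K$ with $x\in S(x)$, the multifunction $u\mapsto S(u)\cap\operatorname{aff}S(x)$ is Hausdorff lower semicontinuous at $x$.*

*Then* QVI$(T,S,C,D)$ *has a solution in $K$.*

*Condition* (vi) *is automatic if, for each such $x$, we have $S(u)\subseteq\operatorname{aff}S(x)$ for all $u$ near $x$. In particular, Assertion B is true if the interior in* (iv) *is taken in $\operatorname{aff}D$ or in $\operatorname{aff}C$.*

**Proof.** Let $(x_n,y_n)$ be given by Theorem 2.2 with $r=1/n$. After passing to a subsequence, $x_n\to\bar x\in K\cap D$. By continuity $d(\bar x,S(\bar x))=0$, so $\bar x\in S(\bar x)$.

Fix $z\in\operatorname{ri}S(\bar x)$, and let $L$ be the linear subspace $\operatorname{aff}S(\bar x)-z$. Choose $\varepsilon>0$ so that $E=L\cap B(\varepsilon)$ satisfies $z+E\subseteq S(\bar x)$. Differences of points of $\operatorname{aff}S(\bar x)$ lie in $L$, so (vi) gives
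$$z+E\subseteq S(x_n)+E$$
for all large $n$. Taking the infimum of $y_n$ over both sides and using (2.1), we get
$$\langle y_n,z\rangle+\inf_{e\in E}\langle y_n,e\rangle\ \ge\ \langle y_n,x_n\rangle+\inf_{e\in E}\langle y_n,e\rangle .$$
The infimum is finite and cancels. Thus $x_n\notin W(z)$ for large $n$. Since $W(z)$ is open in $D$, also $\bar x\notin W(z)$.

This holds for every $z\in\operatorname{ri}S(\bar x)$. By the contrapositive of Proposition 2.1, some $\bar y\in T(\bar x)$ satisfies $\langle\bar y,z-\bar x\rangle\ge0$ for all $z\in\operatorname{ri}S(\bar x)$. By density the inequality holds on $S(\bar x)$, so $(\bar x,\bar y)$ is a solution.

If $S(u)\subseteq\operatorname{aff}S(x)$ for $u$ near $x$, the multifunction in (vi) agrees with $S$ near $x$, and (vi) follows from (ii). If $S(x)$ has an interior point in $\operatorname{aff}D$ or in $\operatorname{aff}C$, then $\operatorname{aff}S(x)$ equals that affine set. In that case $\operatorname{ri}S(x)\ne\emptyset$, and $\operatorname{aff}S(x)\supseteq D\supseteq S(u)$ for all $u$. ∎

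This completes the proof of the main result. The remaining statements concern Assertion B without (vi). First, it still holds in a complete space, provided that the constraints do not lie in the relative boundary of $D$.

**Theorem 2.4.** *Assume the hypotheses of Assertion B. Suppose that $\operatorname{aff}D$ is complete, and that $S(x)\cap\operatorname{ri}D\neq\emptyset$ for each $x\in K$ with $x\in S(x)$. Then* QVI$(T,S,C,D)$ *has a solution in $K$.*

**Proof.** Take $x_n$, $y_n$ and $\bar x$ as in the preceding proof. The set $A=S(\bar x)\cap\operatorname{ri}D$ is convex and dense in $S(\bar x)$. As before, it suffices to show that $\bar x\notin W(z)$ for every $z\in A$.

Suppose that $z\in A$ and $\bar x\in W(z)$. After dropping finitely many terms, $a_n=\langle y_n,x_n-z\rangle>0$. Let $v$ belong to the Banach space $L=\operatorname{aff}D-z$. For small $t>0$ we have $z\pm tv\in D$ and, by the $w^*$-compactness of $T(\bar x)$, also $\bar x\in W(z\pm tv)$. Fix such a $t$. For large $n$ we then have $x_n\in W(z\pm tv)$, whence $t|\langle y_n,v\rangle|<a_n$.

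So the functionals $y_n/a_n$ are pointwise bounded on $L$. By the Banach–Steinhaus theorem, their norms on $L$ are bounded by some $M$. By (ii), there are $s_n\in S(x_n)$ with $s_n\to z$. Now (2.1) gives
$$a_n\le\langle y_n,s_n-z\rangle\le Ma_n\|s_n-z\|,$$
which is impossible for large $n$. ∎

With no additional assumption, Assertion B fails. The example below rests on the fact that a relation with open sections need not have an open graph; compare [1].

**Example 2.5.** Let $X=C=\mathbb R^3$, with the Euclidean norm, and let
$$D=H=K=\{(a,b,t);\ a^2\le b\le1,\ 0\le t\le1\}.$$
For $x=(a,b,t)\in D$, write $\delta=|a-t|+|b-t^2|$. Define $S$ and a single-valued $T$ by
$$S(x)=\{(t,t^2,s);\ 0\le s\le1\},\qquad
T(x)=\begin{cases}(2t,\,-1,\,t^3-\sqrt\delta\,),&x\ne0,\\ (0,0,-1),&x=0.\end{cases}$$
For $x\notin D$, put $S(x)=S(\pi x)$ and $T(x)=x-\pi x$, where $\pi$ is the nearest-point projection onto $D$.

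*Conditions* (i)–(v) *hold.* Each $S(x)$ lies in $D=H$ and is the translate of a fixed segment by a vector depending continuously on $x$. This gives (i), (ii) and $\operatorname{ri}S(x)\neq\emptyset$. Condition (iii) is clear. For $x\notin K$ and any $z\in S(x)$, we have $\langle T(x),z-x\rangle\le-\|x-\pi x\|^2<0$. So (v) holds with $V_0=\mathbb R^3$.

It remains to show that $W(z)$ is open in $D$ for each $z=(\alpha,\beta,\tau)\in D$. Since $T|_D$ is continuous away from $0$, we need only show that $W(z)$ is a neighborhood of $0$ in $D$ when $0\in W(z)$, that is, when $\tau>0$. For $x\in D\setminus\{0\}$,
$$\langle T(x),x-z\rangle=2t(a-\alpha)+\beta-b+(\sqrt\delta-t^3)(\tau-t).$$
This tends to $\beta$ as $x\to0$, which settles the case $\beta>0$. If $\beta=0$, then $\alpha=0$. Using $\tau-t\le1$ and
$$2ta-b=t^2+2t(a-t)-(b-t^2)\ge t^2-2\delta,$$
we find
$$\langle T(x),x-z\rangle\ \ge\ t^2(1-t)+\sqrt\delta\,\big(\tau-t-2\sqrt\delta\,\big).$$
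Near $0$ both factors in parentheses are positive, and $t$ and $\delta$ vanish together only at $x=0$. So the right side is positive for all $x\in D\setminus\{0\}$ near $0$, as required.

*There is no solution.* The fixed points of $S$ are the points $x=(t,t^2,t)$ with $0\le t\le1$. If $t=0$, then $z=(0,0,1)\in S(x)$ gives $\langle T(x),z-x\rangle=-1$. If $t>0$, then $z=(t,t^2,0)\in S(x)$ gives $\langle T(x),z-x\rangle=-t^4<0$.

**Remark 2.6.** One might try to allow $D\not\subseteq C$ by imposing (v) only at points of $C$, or by reading $S(x)$ as $D$ for $x\notin C$. Both variants are false, even for a constant $S$ with interior points. In $\mathbb R^2$, take
$$D=[0,3]\times[0,1],\qquad C=H=K=[0,3]\times\{0\},\qquad S(x)\equiv[0,1]^2 .$$
Let $T(a,b)=(a-3,a-2)$ on $D$, and let $T(x)=x-\pi x$ off $D$, with $\pi$ the projection onto $D$. Conditions (i)–(iv) and (vi) hold.

The point $z=(3,0)\in H$ satisfies $\langle T(x),z-x\rangle<0$ for every $x\notin K$. Off $D$ this follows as in Example 2.5. For $x=(a,b)\in D\setminus K$ the value is $(2-a)b-(3-a)^2$, which is negative because $0<b\le1$. So both variants of (v) hold. Yet every fixed point of $S$ in $C$ has the form $x=(a,0)$ with $a\le1$, and $z=(a,1)\in S(x)$ gives $\langle T(x),z-x\rangle=a-2<0$.
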